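\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Capacity of Single-round Private Information Retrieval from Byzantine Databases with Limited Help}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error private information retrieval (PIR) from $N$ replicated databases, $B$ of which are byzantine. Yao, Liu and Kang showed that, with an honest majority, extra rounds that identify the byzantine databases raise the effective number of databases from $N-2B$ to $N-B$. We determine how much information is needed to replace these rounds. After a single round, a helper who sees the messages and the transcript sends the user one of $\ell$ symbols. Equivalently, the user may output a list of $\ell$ candidates. We find the capacity for every $\ell$, every number of messages, every collusion threshold $T$ and every $B<N$: the effective number of databases is $N-B-\lfloor B/\ell\rfloor$. Thus $\log_2(B+1)$ bits of help are necessary and sufficient to approach the multi-round rate, even without an honest majority. Our scheme is nonlinear. We also prove that, when $N-B>T$, linear schemes with fixed answer lengths need exactly $\log_2\binom{N}{B}$ bits.
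\end{abstract}

\section{Introduction}
In private information retrieval (PIR), introduced by Chor et al.\ \cite{chor}, a user fetches one of $K$ messages from $N$ replicated databases and hides its choice from any $T$ of them. The capacity is the largest ratio of message size to download size for long messages. For an integer $s\ge1$, write
\begin{align}
\mu(s)=\sum_{j=0}^{K-1}\Big(\min\Big\{1,\frac Ts\Big\}\Big)^{j},\qquad R(s)=\frac{s}{N\mu(s)}, \label{Rs}
\end{align}
and put $R(s)=0$ for $s\le 0$. Sun and Jafar \cite{sj,sjrobust} showed that the capacity with honest databases is $R(N)$. In general, $R(s)$ is the rate obtained when the user pays for $N$ answers and the \emph{effective number} of databases is $s$.

In PIR from byzantine databases (BPIR), an unknown set of $B$ databases may answer arbitrarily. For one round, zero error and $N-2B>T$, Banawan and Ulukus \cite{bu} found the capacity
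\begin{align}
C_{\text{BPIR}}=R(N-2B). \label{single}
\end{align}
Each byzantine database therefore costs two effective databases. Wang, Sun and Skoglund \cite{wss} halved this loss for symmetric PIR by allowing a vanishing error probability and limiting what the adversary sees. Yao, Liu and Kang \cite{ylk} halved it with zero error. For $T=1$ and $2B<N$, they achieve
\begin{align}
R_{\text{multi}}=R(N-B) \label{multi}
\end{align}
with at most $B+1$ rounds. Their first round carries almost all of the download, and the others only locate the lies. Their starting point is that a little outside help would lift (\ref{single}) to (\ref{multi}), since it is enough to name one of the $\binom NB$ possible byzantine sets.

In this paper, we determine how far this help can be reduced. If it takes one of $\ell$ values, the single-round capacity is
\begin{align}
C_\ell=R\big(N-B-\lfloor B/\ell\rfloor\big). \label{ours}
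\end{align}
Comparing (\ref{ours}) with (\ref{single}) and (\ref{multi}), one bit recovers at least half of the $B$ effective databases that interaction recovers, and $B+1$ values recover all of them. We also show that the count $\binom NB$ is exactly right for linear schemes with fixed answer lengths when $N-B>T$. For $N=2B+1$ and $T=1$, nonlinearity thus reduces the help from about $2B$ bits to $\log_2(B+1)$ bits.

Help with $\ell$ values is equivalent to list decoding with list size $\ell$; see \cite{gur} for a related side-information model. List-decodable PIR was introduced by Goldberg \cite{gold} and developed in \cite{dgh,ke}. These works study the number of tolerable liars, the total communication and, in \cite{ke}, upper bounds on the list size. To our knowledge, the capacity for a given list size has not been determined before.

Without privacy, the question concerns codes of fixed length over a growing alphabet. The generalized Singleton bound of Shangguan and Tamo \cite{st} limits their size exponent to $N-B-\lfloor B/\ell\rfloor$. Our converse combines their argument with that of \cite{sjrobust}. Generic Reed--Solomon codes reach $N-B-\lceil B/\ell\rceil$ \cite{bgm}, which is always below $N-B$, and linear codes can do no better in a wide range \cite{roth,gst}. Goldberg, Shangguan and Tamo \cite{gst} gave nonlinear codes of exponent $N-B-B/\ell$, and matched the upper bound for $\ell=2$ using hypergraphs of Alon and Shapira \cite{as}. The analogous rounding loss for separating hash families was removed in \cite{wzg,wg} with solution-free sets. Our code belongs to this line of constructions, which goes back to Behrend \cite{behrend}.

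A good code does not by itself give a private scheme. In the scheme of \cite{sjrobust}, the answers fill a whole linear code, and the transmitted codeword depends on the user's secret randomness. A database cannot tell whether this codeword lies in a given nonlinear subcode. We therefore partition a linear code into a few good classes, and let the user retrieve the name of the class privately in the same round. This second retrieval is also under attack and can only be list decoded. The main point is that the two ambiguities do not multiply. In our code, the candidates that are forced to coincide are determined by which databases support them, so they are the same in both retrievals.

\section{System Model}
Fix a prime power $q$ and integers $K\ge1$, $1\le B<N$, $1\le T\le N$ and $\ell\ge1$. Every database stores $W=(W_1,\dots,W_K)$, where the messages are independent and uniform on $\F_q^L$. Entropies are in $q$-ary units.

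To retrieve $W_\theta$, the user draws queries $Q^{[\theta]}=(Q^{[\theta]}_1,\dots,Q^{[\theta]}_N)$ from a finite set, independently of $W$. The correct answer $\bar A^{[\theta]}_n\in\F_q^{d_n}$ of Database $n$ is a function of $Q^{[\theta]}_n$ and $W$. Its length $d_n$ is fixed by the scheme. The scheme is \emph{linear} if this function is $\F_q$-linear in $W$ for each query. Privacy requires
\begin{align*}
Q^{[\theta]}_{\cT}\sim Q^{[1]}_{\cT}\qquad\text{for all }\theta\in[K],\ \cT\subseteq[N],\ |\cT|\le T.
\end{align*}

The user receives $y=(y_1,\dots,y_N)$, where $y_n=\bar A^{[\theta]}_n$ for at least $N-B$ indices and the other $y_n\in\F_q^{d_n}$ are arbitrary. Given $\theta$, the queries and $y$, call a realization $w$ of the messages \emph{plausible} if its correct answers agree with $y$ at $N-B$ or more databases. The scheme has \emph{list size} $\ell$ if $w_\theta$ takes at most $\ell$ values on the plausible realizations, for every $\theta$, every $y$ and all queries of positive probability.

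Equivalently, a helper who sees $\theta$, the queries, $y$ and $W$ can enable zero-error decoding by sending one of $\ell$ symbols. Indeed, the helper can send the position of $W_\theta$ in the list, and different plausible values must receive different symbols.

The capacity $C_\ell$ is the supremum of $\limsup L/\sum_n d_n$ over sequences of private schemes with list size $\ell$ and $L\to\infty$. It is zero if there is no such sequence. Restricting to linear schemes defines $C^{\text{lin}}_\ell$. As in \cite{bu,ylk}, upload and computation are not charged.

\section{Main Result}
Our first theorem gives the capacity for every amount of help.

\begin{theorem}\label{main}
For all parameters of the model,
\begin{align}
C_\ell=R(k),\qquad\text{where } k=N-B-\Big\lfloor \frac B\ell\Big\rfloor. \label{k}
\end{align}
Explicitly,
\begin{align*}
C_\ell=\begin{cases}
\dfrac kN\cdot\dfrac{1-T/k}{1-(T/k)^K} & \text{if } k>T,\\[2mm]
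k/(NK) & \text{if } 1\le k\le T,\\
0 & \text{if } k\le 0.
\end{cases}
\end{align*}
\end{theorem}

The second theorem gives the exact amount of help with which linear schemes reach the multi-round rate.

\begin{theorem}\label{linear}
Let $N-B>T$. Then $C^{\text{lin}}_\ell=R(N-B)$ if $\ell\ge\binom NB$, and $C^{\text{lin}}_\ell<R(N-B)$ otherwise.
\end{theorem}

Since $R(s)$ is strictly increasing for $s\ge0$, we obtain the following comparisons.
\begin{enumerate}
\item The capacity equals the rate (\ref{multi}) if and only if $\ell\ge B+1$. This threshold does not depend on $N$, $K$ or $T$, and no larger constant amount of help gives a higher rate.
\item Consider the example of \cite{ylk}, where $N=6$, $K=2$, $B=2$ and $T=1$. Then $C_1=2/9$, $C_2=3/8$ and $C_3=8/15$. The last value is the rate of their three-round scheme. A linear scheme needs $\ell=15$ to reach it. For $N=21$ and $B=10$, the two thresholds are $11$ and $352716$.
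\item The capacity is positive if and only if $B<\frac{\ell}{\ell+1}N$. When $2B\ge N$, unaided decoding is impossible with any number of rounds \cite{ylk}, but one round and $B+1$ values of help still give the rate $R(N-B)$.
\end{enumerate}

Section \ref{ach} gives the schemes, and Section \ref{con} proves both converses.

\section{Achievability}\label{ach}
The scheme has three ingredients. The first is a linear code with a large nonlinear subcode that has list size $\ell$. The second is a PIR scheme of rate $R(k)$ whose answers are codewords of the linear code. The third is a short private query for a \emph{tag}, which names a translate of the subcode containing the transmitted codeword.

\subsection{Some Preliminaries}
We use two classical facts. The first is the observation behind Behrend's construction \cite{behrend}.

\begin{lemma}\label{sphere}
Let $t_0,\dots,t_m\in\mathbb R^d$ have equal Euclidean norms. If $\sum_{i=1}^m c_i(t_i-t_0)=0$ with all $c_i>0$, then all $t_i$ are equal.
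\end{lemma}
\begin{proof}
Equal norms give $\|t_i-t_0\|^2=-2\langle t_0,t_i-t_0\rangle$. Hence $\sum_i c_i\|t_i-t_0\|^2=0$.
\end{proof}

The second comes from the study of matrix spaces of bounded rank \cite{flanders}.

\begin{lemma}\label{pencil}
Let $M,M'$ be rational matrices with $\rank(M+xM')\le\rank M$ for all $x\in\mathbb Q$. If $\lambda^\top M=0$ and $Mv=0$, then $\lambda^\top M'v=0$.
\end{lemma}
\begin{proof}
Change bases so that $M$ is an $r\times r$ identity block padded with zeros. Each entry $M'_{ij}$ with $i,j>r$ is the coefficient of $x$ in a minor of $M+xM'$ of order $r+1$, so it is zero. The vectors $\lambda$ and $v$ vanish in their first $r$ coordinates.
\end{proof}

\subsection{Example: $N=3$, $K=2$, $B=T=1$, $\ell=2$}
Without help, the capacity is $1/6$. We outline how one bit gives $4/9$.

Work over a large prime field $\F_p$, with blocks of four symbols, and let $W_1$ be desired. Two secret random invertible matrices turn a block of $W_1$ into $a_1,\dots,a_4$ and a block of $W_2$ into $b_1,\dots,b_4$. The user asks for the symbols in Table \ref{tab}. Each database sees two linearly independent random forms in each message, so it learns nothing about $\theta$.

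\begin{table}[htbp]
\caption{The symbols requested for each block}
\label{tab}
\centering
\begin{tabular}{|c|c|c|}
\hline
DB1 & DB2 & DB3\\
\hline
$a_1+a_2$ & $a_1+2a_2$ & $a_1+3a_2$\\
$b_1+b_2$ & $b_1+2b_2$ & $b_1+3b_2$\\
$a_3+b_2+a_4$ & $a_3+b_2+2a_4$ & $a_3+b_2+3a_4$\\
\hline
\end{tabular}
\end{table}

Over many blocks, the correct answer of Database $n$ is $u+nt$ with $u,t\in\F_p^d$, and $(u,t)$ determines $W_1$. Each pair of databases suggests a value of $t$:
\begin{align*}
t_{12}=y_2-y_1,\quad t_{13}=\tfrac12(y_3-y_1),\quad t_{23}=y_3-y_2.
\end{align*}
These three values always form an arithmetic progression.

By Behrend's construction, $\F_p^d$ splits into $p^{o(d)}$ progression-free classes as $p\to\infty$. Encode the class of $t$ as an element $t'$ of a progression-free set of much shorter vectors. A database does not know $t'$, but it can compute what $t'$ would be for every possible secret of the user. A second private query therefore makes it return $u'+nt'$, for some $u'$.

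The user discards any pair of databases whose value of $t'$ does not name the class of its value of $t$. If all three pairs survive, their values of $t'$ form a progression and must be equal. Their values of $t$ then lie in one class and must be equal too, so the three answers are consistent. Hence at most two candidates for $W_1$ remain.

\subsection{The Code}
Let $k\ge1$ be as in (\ref{k}). A \emph{pattern} is a tuple $(\cH_0,\dots,\cH_\ell)$ of subsets of $[N]$, each of size $N-B$. Repetitions are allowed.

\begin{lemma}\label{code}
For every $\epsilon>0$, there are a prime $p$, a matrix $G\in\F_p^{N\times k}$ with rows $g_n$, sets $\cS_d\subseteq\F_p^d$ for $d\ge1$, and for each pattern a set $I\subseteq\{0,\dots,\ell\}$ with $|I|\ge2$, such that the following hold.
\begin{enumerate}
\item[(a)] Every square submatrix of the first $k-1$ columns of $G$ is invertible.
\item[(b)] $|\cS_d|\ge p^{(1-\epsilon)d}$ for all large $d$.
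\item[(c)] Fix a pattern, any $d$, and $y_1,\dots,y_N\in\F_p^d$. Suppose that $X_i\in\F_p^{k\times d}$, $i\in I$, satisfy $g_nX_i=y_n$ for all $n\in\cH_i$, and that their last rows lie in one translate of $\cS_d$. Then the $X_i$, $i\in I$, are all equal.
\end{enumerate}
\end{lemma}

It is essential below that $I$ depends only on the pattern, and not on $d$ or $y$.

\begin{proof}
\emph{Step 1: the first $k-1$ columns and the set $I$.}
Let $F$ be a rational $N\times(k-1)$ matrix with rows $f_n$. For a pattern and any $I\subseteq\{0,\dots,\ell\}$, let $M_I(F)$ be the coefficient matrix of the system
\begin{align}
\eta_n-f_nu_i=0\qquad(i\in I,\ n\in\cH_i) \label{system}
\end{align}
in the unknowns $\eta_n\in\mathbb Q$ and $u_i\in\mathbb Q^{k-1}$. Choose an integer matrix $F$ whose square submatrices are nonsingular and for which every $M_I(F)$, over all patterns and all $I$, has its largest possible rank. This only requires avoiding the zeros of finitely many nonzero polynomials.

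Fix a pattern and put $\nu=\lfloor B/\ell\rfloor$. The space $\{\lambda\in\mathbb Q^N:\lambda^\top F=0\}$ has dimension $N-k+1=B+\nu+1$. Its subspace of vectors supported on $\cH_i$ has dimension $N-B-k+1=\nu+1$. Since $\ell(\nu+1)>B$, these $\ell+1$ subspaces are not independent. So there are a nonempty set $I$ and nonzero integer vectors $\lambda_i$, supported on $\cH_i$, with
\begin{align}
\lambda_i^\top F=0\quad(i\in I),\qquad \sum_{i\in I}\lambda_i=0. \label{dep}
\end{align}
Fix such a choice with $|I|$ minimal. Then $|I|\ge2$, and any $|I|-1$ of the $\lambda_i$ are linearly independent. In particular, every linear relation among the $\lambda_i$ has equal coefficients.

\emph{Step 2: for this $I$, the system (\ref{system}) forces equal $u_i$.}
By (\ref{dep}), the vector $(\lambda_{i,n})$ is in the left kernel of $M_I(F)$. Add $x$ to the $(n,j)$ entry of $F$. This changes $M_I(F)$ to a matrix $M_I(F)+xM'$ and cannot increase its rank. Lemma \ref{pencil} shows that every rational solution of (\ref{system}) satisfies $\sum_{i\in I}\lambda_{i,n}u_{i,j}=0$. This holds for all $n$, so $\sum_i u_{i,j}\lambda_i=0$, and $u_{i,j}$ does not depend on $i$.

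Each difference $u_{i,j}-u_{i',j}$ is therefore a rational linear combination of the equations (\ref{system}). Clearing denominators, the same conclusion holds over $\F_p$, for all patterns and all primes $p$ above some $p_0$. We take $p_0$ large enough that the minors of $F$ also remain nonzero.

\emph{Step 3: the last column and the sets $\cS_d$.}
Let $\Lambda$ be the maximum of $\sum_{i,n}|\lambda_{i,n}|$ over the patterns. For integers $D,h\ge2$, put
\begin{align*}
\beta=\Lambda h,\qquad \alpha_n=\beta^{(D+1)^{n-1}}\quad(n\in[N]).
\end{align*}
Choose a prime $p$ between $\beta^{(D+1)^N}$ and $2\beta^{(D+1)^N}$, and let $G=(F\mid\alpha)\bmod p$. We use the following fact.

\smallskip
$(*)$ If $P\in\mathbb Z[z_1,\dots,z_N]$ has degree at most $D$ in each variable and coefficients of absolute value less than $\beta$, then $P(\alpha)\equiv0\pmod p$ implies $P=0$.

\smallskip\noindent
Indeed, distinct monomials evaluate to distinct powers $\beta^e$ with $e<(D+1)^N$. Thus $|P(\alpha)|<p$, and so $P(\alpha)=0$. If $P\ne0$, the nonzero coefficient of the lowest power would be divisible by $\beta$, which is impossible.

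Let $\cP$ be the set of polynomials of degree less than $D$ in each variable with coefficients in $\{0,\dots,h-1\}$. Classify the vectors $\tau\in\cP^d$ by the polynomial $\|\tau\|^2$, the sum of the squares of their coordinates. There are at most $(dD^Nh^2)^{(2D)^N}$ classes. Let $\cS_d$ consist of the vectors $\tau(\alpha)\bmod p$ with $\tau$ in a fixed largest class. Evaluation is injective on $\cP$ by $(*)$, so
\begin{align*}
|\cS_d|\ge h^{D^Nd}\big/(dD^Nh^2)^{(2D)^N}.
\end{align*}
As $h\to\infty$, we have $\log_p h^{D^N}\to(D/(D+1))^N$. Choose $D$, and then $h$, so that $\log_p h^{D^N}>1-\epsilon$ and $p>p_0$. The denominator above is polynomial in $d$, so (a) and (b) hold.

\emph{Step 4: proof of (c).}
Let $U_i$ be the first $k-1$ rows of $X_i$. Write its last row as $t_i=t^*+\tau_i(\alpha)$, where the shift $t^*$ and the polynomial $\|\tau_i\|^2$ do not depend on $i$. Define the linear forms $c_i(z)=\sum_n\lambda_{i,n}z_n$, which sum to zero.

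Multiply $y_n=f_nU_i+\alpha_nt_i$ by $\lambda_{i,n}$, and sum over $i\in I$ and $n\in\cH_i$. By (\ref{dep}), the terms in $y_n$, $U_i$ and $t^*$ cancel, leaving $\sum_i c_i(\alpha)\tau_i(\alpha)\equiv0\pmod p$. Each coordinate of $\sum_i c_i\tau_i$ has degree at most $D$ in each variable and coefficients of absolute value at most $\Lambda(h-1)$. So $(*)$ gives the polynomial identity
\begin{align*}
\sum_{i\in I\setminus\{i_0\}}c_i(z)\big(\tau_i(z)-\tau_{i_0}(z)\big)=0,
\end{align*}
where $i_0$ is any fixed element of $I$.

The forms $c_i$, $i\ne i_0$, are linearly independent, so they are all positive on a nonempty open subset of $\mathbb R^N$. On this set, Lemma \ref{sphere} gives $\tau_i(z)=\tau_{i_0}(z)$. The $\tau_i$ are therefore equal as polynomials, and the $t_i$ have a common value $t$. Finally, $y_n-\alpha_nt=f_nU_i$ for $n\in\cH_i$. Step 2, applied to each column, shows that the $U_i$ are equal.
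\end{proof}

\subsection{General Scheme}
If $1\le k\le T$, no query is needed. The databases encode all $K$ messages injectively as a matrix $X\in\F_p^{k\times d}$ with last row in $\cS_d$, and Database $n$ returns $g_nX$. Any $\ell+1$ distinct plausible realizations would give a pattern that contradicts Lemma \ref{code}(c). By (b), the limiting rate is at least $(k-\epsilon)/(NK)$.

From now on, let $k>T$. We first arrange the scheme of \cite{sjrobust} so that all its answers use one prescribed generator matrix. The block shape (\ref{stair}) is borrowed from staircase codes \cite{stair}.

\begin{lemma}\label{basic}
Let $k$ be any integer with $T<k\le N$, and let $G$ be an $N\times k$ matrix over a finite field $\F$ in which any $T$ rows of the first $T$ columns are independent. Put $L_0=(k-T)k^K$ and $d_0=k^K-T^K$. For messages in $\F^{L_0}$, there are private linear queries, determined by a secret $\omega$ of the user, whose correct answers are $g_nX$ for a matrix $X=X(\omega,W)\in\F^{k\times d_0}$. The pair $(\omega,X)$ determines $W_\theta$.
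\end{lemma}

\begin{proof}
Let $\omega=(\theta,S_1,\dots,S_K)$, where the $S_m$ are independent uniform invertible $L_0\times L_0$ matrices. Index the columns of $X$ by strings $r\in[k]^K\setminus[T]^K$. Message $m$ takes part in the $L_0/k$ columns with $r_m>T$, and column $r$ is
\begin{align*}
\sum_{m:\,r_m>T}x_m(r),\qquad x_m(r)\in\F^k.
\end{align*}
The vectors $x_\theta(r)$ are obtained by cutting $S_\theta W_\theta$ into pieces.

A \emph{line} is a set of $k$ strings that differ only in coordinate $\theta$, ordered by that coordinate. For $m\ne\theta$, the strings with $r_m>T$ form $L_0/k^2$ lines. On each of them, let the $k$ vectors $x_m(r)$ be the columns of
\begin{align}
\begin{bmatrix}U&V^\top\\ V&0\end{bmatrix},\qquad U\in\F^{T\times T},\quad V\in\F^{(k-T)\times T}, \label{stair}
\end{align}
where $U$ and $V$ hold $kT$ previously unused entries of $S_mW_m$. This uses $TL_0/k<L_0$ entries in total. The query to Database $n$ lists the linear forms $W_m\mapsto g_nx_m(r)$ in a fixed order of the pairs $(m,r)$. From these it computes $g_nX$.

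For privacy, fix a set $\cT$ of $T$ databases. Write $G_\cT=(G'\mid G'')$, where $G'$ is $T\times T$ and invertible. The forms they receive for Message $m$ are the rows of $E_mS_m$, where $E_m$ is a deterministic matrix with $TL_0/k$ rows. It has full row rank. For $m=\theta$, this holds because $G_\cT$ has rank $T$. For $m\ne\theta$, it holds because
\begin{align*}
(U,V)\mapsto(G'U+G''V,\ G'V^\top)
\end{align*}
is a bijection. So the $E_mS_m$ are independent uniform matrices of full row rank, whatever $\theta$ is.

For decoding, note that the same undesired messages take part at all strings of a line. If there are any, their total contribution has the form (\ref{stair}). Its first $T$ columns appear in $X$ without $W_\theta$, and they determine its other columns. Subtracting it leaves the vectors $x_\theta(r)$, which give $W_\theta$.
\end{proof}

Note that $L_0/(Nd_0)=R(k)$. Lemma \ref{basic} already proves the achievability part of Theorem \ref{linear}. Use it with $N-B$ in place of $k$ and a Vandermonde matrix over an extension of $\F_q$. Any $N-B$ answers determine $X$, so the list size is at most $\binom NB$. This is essentially the first round of \cite{ylk}.

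For Theorem \ref{main}, fix $0<\epsilon\le1/3$, and take $p$, $G$ and $\cS_d$ from Lemma \ref{code}. Since $T\le k-1$, part (a) lets us use this $G$ in Lemma \ref{basic}. The user sends the next two queries together.

\textbf{The main query:} Each message is encoded injectively as $J$ blocks of $L_0$ symbols of $\F_p$, so that $L=\lfloor JL_0\log_qp\rfloor$. The query of Lemma \ref{basic} is applied to every block with the same $\omega$. The correct answers are $g_nX$, where now $X\in\F_p^{k\times d}$ and $d=Jd_0$. Let $t(\omega,W)$ be the last row of $X$.

\textbf{The tag query:} For large $d$, the space $\F_p^d$ is covered by $\lfloor p^{2\epsilon d}\rfloor$ translates of $\cS_d$. Indeed, that many independent random translates miss a given point with probability at most $\exp(-\lfloor p^{2\epsilon d}\rfloor p^{-\epsilon d})<p^{-d}$. Put $d'=\lceil3\epsilon d\rceil$, so that $|\cS_{d'}|\ge p^{2\epsilon d}$. We can then fix a public map
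\begin{align*}
\sigma:\F_p^d\to\cS_{d'}
\end{align*}
such that each fiber of $\sigma$ lies in one translate of $\cS_d$.

Let $\Omega$ be the finite set of all possible secrets, over all $\theta$, and let $e_\omega\in\F_p^\Omega$ be the unit vector of the actual one. The user draws fresh independent uniform vectors $Z_1,\dots,Z_T\in\F_p^\Omega$ and sends
\begin{align}
v_n=g_{n,1}Z_1+\dots+g_{n,T}Z_T+g_{n,k}\,e_\omega \label{tag}
\end{align}
to Database $n$. The correct answer is
\begin{align*}
\sum_{\omega'\in\Omega}v_n(\omega')\,\sigma\big(t(\omega',W)\big)=g_nX'.
\end{align*}
Here $X'\in\F_p^{k\times d'}$ does not depend on $n$. Its row $j\le T$ is $\sum_{\omega'}Z_j(\omega')\sigma(t(\omega',W))$, its last row is $\sigma(t(\omega,W))$, and its other rows are zero.

\textbf{Privacy:} Given $\omega$, any $T$ of the vectors $v_n$ are jointly uniform, by Lemma \ref{code}(a). They are thus independent of the main queries, which are private by Lemma \ref{basic}.

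\textbf{Decoding:} Let $(y_n,y'_n)$ be the two answers received from Database $n$. Call a pair of matrices $(X,X')$ a \emph{candidate} if
\begin{enumerate}
\item the last row of $X'$ is $\sigma$ of the last row of $X$, and
\item $(g_nX,g_nX')=(y_n,y'_n)$ for at least $N-B$ indices $n$.
\end{enumerate}
Every plausible realization $w$ gives a candidate, and the candidate determines $w_\theta$. It remains to show that there are at most $\ell$ candidates.

Suppose that $(X_i,X'_i)$, $0\le i\le\ell$, are distinct candidates. For each $i$, choose a set $\cH_i$ of $N-B$ indices as in 2), and let $I$ be the set that Lemma \ref{code} assigns to this pattern. The last rows of the $X'_i$ lie in $\cS_{d'}$, so (c) shows that the $X'_i$, $i\in I$, are equal. By 1), the last rows of the $X_i$, $i\in I$, then lie in one fiber of $\sigma$, and hence in one translate of $\cS_d$. Applying (c) again, with the same pattern and the same $I$, shows that these $X_i$ are equal. Since $|I|\ge2$, this is a contradiction.

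\textbf{Rate:} Each database sends $\lceil(d+d')\log_qp\rceil$ symbols of $\F_q$. As $J\to\infty$, the rate tends to
\begin{align*}
\frac{L_0}{Nd_0(1+3\epsilon)}=\frac{R(k)}{1+3\epsilon}.
\end{align*}
Letting $\epsilon\to0$ completes the achievability proof. For fixed $\epsilon$, the upload does not grow with $L$.

\emph{Remark:} If $k>T$, a second round raises the rate to $R(N-B)$ at the same list size $\ell$. In the first round, use the Vandermonde scheme above. The set of databases that lied is a function of $(\omega,y,W)$. Encode this set in $\cS_{d'}$ for a constant $d'$, and retrieve it with (\ref{tag}), now indexed by the pairs $(\omega,y)$. By Lemma \ref{code}(c), at most $\ell$ sets survive, and each one of size at most $B$ gives at most one message. Any $T$ databases see uniform second-round queries, whatever happened in the first round. The upload of this variant is exponential in $L$.

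\section{Converse}\label{con}
Put $\delta=\log_q\ell$. Call a set $\cH\subseteq[N]$ \emph{sufficient} if, for every $\theta$ and every realization of $Q^{[\theta]}$, the correct answers of $\cH$ leave at most $\ell$ possible values of $W_\theta$. The next lemma is the recursion of \cite{sjrobust}. We include its proof because Theorem \ref{linear} needs the intermediate bound (\ref{e1}).

\begin{lemma}\label{rec}
Let $\cH$ be sufficient, with $|\cH|=s\ge1$. Then
\begin{align}
H(\bar A^{[1]}_\cH\mid Q^{[1]})&\ge\mu(s)(L-\delta),\label{h1}\\
\operatorname{avg}_{\cT}H(\bar A^{[1]}_\cT\mid W_1,Q^{[1]})&\ge(\mu(s)-1)(L-\delta),\label{e1}
\end{align}
where the average is over all $\cT\subseteq\cH$ of size $\min\{T,s\}$.
\end{lemma}
\begin{proof}
Define
\begin{align*}
h_j&=H(\bar A^{[j]}_\cH\mid W_{1:j-1},Q^{[j]}),\\
e_j&=\operatorname{avg}_\cT H(\bar A^{[j]}_\cT\mid W_{1:j},Q^{[j]}).
\end{align*}
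Sufficiency gives $I(W_j;\bar A^{[j]}_\cH\mid W_{1:j-1},Q^{[j]})\ge L-\delta$. Hence $h_j\ge L-\delta+e_j$.

The queries are independent of $W$, so each term of $e_j$ depends on them only through the law of $Q^{[j]}_\cT$. For $j<K$, privacy lets us change its superscripts to $[j+1]$. Han's inequality \cite{ct} states that the average entropy of $r$ out of $s$ variables is at least $r/s$ times their joint entropy. It gives $e_j\ge\min\{1,T/s\}\,h_{j+1}$. Iterating from $e_K=0$ proves both bounds.
\end{proof}

\subsection{Arbitrary Schemes}
Let $\nu=\lfloor B/\ell\rfloor$, and first suppose that $k\ge1$. We claim that every set $\cH$ of $k$ databases is sufficient. Otherwise, for some $\theta$ and some queries, there are realizations $w^0,\dots,w^\ell$ with distinct desired messages and equal answers on $\cH$. There are $B+\nu\ge(\ell+1)\nu$ databases outside $\cH$, so we can choose $\ell+1$ disjoint groups of size $\nu$ among them. Let $\cH$ send its common answers, and let group $i$ answer according to $w^i$. Each $w^i$ then agrees with $k+\nu=N-B$ answers and is plausible, a contradiction.

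By (\ref{h1}), $\sum_{n\in\cH}d_n\ge\mu(k)(L-\delta)$ for every such $\cH$. Averaging over $\cH$ gives
\begin{align*}
\sum_{n=1}^Nd_n\ge\frac Nk\,\mu(k)(L-\delta),
\end{align*}
and so $C_\ell\le R(k)$.

If $k\le0$, then $\ell(N-B)\le B$. So $[N]$ contains $\ell+1$ disjoint groups of size $N-B$, and these can make any $\ell+1$ realizations plausible at once. No scheme exists once $q^L>\ell$. This completes the proof of Theorem \ref{main}.

\subsection{Linear Schemes}
Put $s=N-B>T$ and $\mu=\mu(s)$. Theorem \ref{main} gives $C^{\text{lin}}_\ell\le R(s)$. Suppose that equality holds. Then there is a sequence of linear schemes with list size $\ell$, $L\to\infty$ and
\begin{align}
\sum_{n=1}^Nd_n\le\frac Ns\,\mu L+o(L). \label{tight}
\end{align}
We will find a received word that every set of $s$ databases explains with a different message. Take $\theta=1$ and omit the superscripts.

\textbf{Every answer is needed:} Every set $\cH$ of size $s$ is sufficient, since all realizations that match $y$ on $\cH$ are plausible. By (\ref{h1}),
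\begin{align*}
\sum_{n\in\cH}d_n\ge H(\bar A_\cH\mid Q)\ge\mu L-o(L).
\end{align*}
By (\ref{tight}), the average of the left side over $\cH$ is at most $\mu L+o(L)$. So, for every $\cH$,
\begin{align}
\sum_{n\in\cH}d_n=\mu L+o(L),\quad H(\bar A_\cH\mid Q)=\mu L+o(L). \label{full}
\end{align}
Since $s<N$, we can compare sets that differ in one element. This gives $d_n=\mu L/s+o(L)$ for all $n$.

For $\cT\subseteq\cH$ of size $T$, sufficiency and (\ref{full}) give
\begin{align*}
H(\bar A_\cT\mid W_1,Q)\le H(\bar A_\cH\mid W_1,Q)\le(\mu-1)L+o(L).
\end{align*}
By (\ref{e1}), equality holds up to $o(L)$ for each such $\cT$. Given $n\in\cH$, choose $\cT\subseteq\cH\setminus\{n\}$, which is possible because $s>T$. Then
\begin{align*}
I(W_1;\bar A_{\cH\setminus\{n\}}\mid Q)
&\le\sum_{m\in\cH\setminus\{n\}}d_m-H(\bar A_\cT\mid W_1,Q)\\
&=L-d_n+o(L),
\end{align*}
that is,
\begin{align}
H(W_1\mid\bar A_{\cH\setminus\{n\}},Q)\ge d_n-o(L). \label{needed}
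\end{align}

\textbf{One decoder for each set:} For each realization of the queries, write $\bar A_\cH=\Phi_\cH W$. Choose a matrix $\Psi_\cH$ with $\Phi_\cH\Psi_\cH\Phi_\cH=\Phi_\cH$. Let
\begin{align*}
\Pi_\cH\,y=\sum_{n\in\cH}\Pi_{\cH,n}\,y_n
\end{align*}
be the first message of the realization $\Psi_\cH y_\cH$. The difference $W_1-\Pi_\cH\bar A$ lies in the projection of $\ker\Phi_\cH$ onto the first message. By sufficiency, this projection has at most $\ell$ elements. Therefore
\begin{align}
H(W_1\mid\bar A_{\cH\setminus\{n\}},Q)\le\mathbb E[\rank\Pi_{\cH,n}]+\delta. \label{rk}
\end{align}

Consider the nonnegative random variables
\begin{align*}
d_n-\rank\Pi_{\cH,n}\qquad\text{and}\qquad\sum_{m\in\cH}d_m-\rank\Phi_\cH,
\end{align*}
over all $\cH$ and $n\in\cH$. The former have mean $o(L)$ by (\ref{needed}) and (\ref{rk}). The latter have mean $o(L)$ by (\ref{full}), since $H(\bar A_\cH\mid Q)=\mathbb E[\rank\Phi_\cH]$. Their number does not depend on $L$. We may thus fix queries of positive probability for which all of them are $o(L)$.

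\textbf{The received word:} Let $Y$ be the space of words $y$ such that $y_\cH$ lies in the image of $\Phi_\cH$ for every $\cH$ of size $s$. It has codimension $o(L)$. For $y\in Y$, each realization $\Psi_\cH y_\cH$ is plausible, so each $\Pi_\cH y$ belongs to the list.

For $\cH\ne\cH'$, pick $n\in\cH\setminus\cH'$. On words supported at Database $n$, the map $\Pi_\cH-\Pi_{\cH'}$ equals $\Pi_{\cH,n}$. Its rank is therefore at least $\mu L/s-o(L)$, and the same holds for its restriction to $Y$. A uniform $y\in Y$ satisfies $\Pi_\cH y=\Pi_{\cH'}y$ with probability at most $q^{-\mu L/s+o(L)}$. By the union bound, for large $L$ some $y\in Y$ makes all $\binom NB$ values $\Pi_\cH y$ distinct. Hence $\ell\ge\binom NB$, which completes the proof of Theorem \ref{linear}.

\section{Conclusion}
We determined the zero-error capacity of single-round BPIR for every constant amount of help, or equivalently for every list size. The rate that \cite{ylk} obtains through interaction can be approached exactly when the help has at least $B+1$ values. When $N-B>T$, linear schemes with fixed answer lengths need $\binom NB$ values, as many as it takes to name the byzantine set. Our scheme uses a very large field and a very long tag query. Whether the same capacity can be approached with moderate upload and computation remains open.

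\end{document}
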